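\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\def\B{{\mathcal B}}\def\D{{\mathcal D}}\def\T{{\mathcal T}}
\def\E{{\mathbb E}}\def\R{{\mathbb R}}
\def\I{{\bf I}}\def\Q{{\bf Q}}\def\bP{{\bf P}}\def\U{{\bf U}}
\def\bu{{\bf u}}\def\bv{{\bf v}}\def\bw{{\bf w}}\def\bz{{\bf z}}
\def\bx{{\bf x}}\def\by{{\bf y}}\def\bg{{\bf g}}\def\br{{\bf r}}\def\be{{\bf e}}
\def\bpi{{\boldsymbol\pi}}\def\bxi{{\boldsymbol\xi}}\def\eps{\varepsilon}

\title{Universal Preconditioned Inexact Stochastic ADMM:\\ Stationary Limits and Optimal Complexity}
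\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Deep models are often trained on heterogeneous data, with losses whose smoothness is local and unknown. For this setting, Zhou, Wang, Luo, Zhu, and Li proposed the preconditioned inexact stochastic ADMM (PISA) and stated its linear convergence for locally Lipschitz gradients. We show that its limit need not be stationary. We then keep its three ADMM updates and change its penalty rule and gradient estimator. The resulting algorithm, UPISA, drives the gradient to zero for all mini-batches and preconditioners, provided that the gradients are continuous and a level set is bounded. With locally Lipschitz gradients and a ridge term centered at the starting point, its primal and dual iterates converge linearly to a stationary solution from almost every starting point. For $n$ samples with mean-square $\nu$-H\"older gradients, constant $H$, and initial gap $\Delta$, it finds an $\eps$-stationary point with
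\[
O\big(n+n^{\max\{0,\,1-1/(2\nu)\}}\,\Delta H^{1/\nu}\eps^{-1-1/\nu}\big)
\]
sample evaluations for every $\nu\in(0,1]\setminus\{1/2\}$, without knowing $\nu$ or $H$. We prove a matching lower bound for all randomized algorithms. Thus the familiar factor $\sqrt n$ shrinks when $\nu<1$ and disappears when $\nu<1/2$.
\end{abstract}

\section{Introduction}

Training a deep model amounts to minimizing a nonconvex average $F$ of $n$ sample losses, often stored on nodes with very different data. Bounded variance and a known global Lipschitz constant are rarely available. PISA \cite{pisa} was designed to avoid both. Its main theorems \cite[Theorems 3.1--3.3]{pisa} assert that, if the gradient is Lipschitz on a bounded region and the initial penalty is large, then the iterates converge linearly and the limit is stationary. The last assertion fails on a one-dimensional quadratic, because geometrically growing penalties make the step sizes summable (Proposition \ref{prop}). We obtain stationarity under weaker assumptions and determine how fast it can be reached.

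Below, a \emph{query} returns the value and gradient of one sample loss at one point. A point $\bw$ is \emph{$\eps$-stationary} if $\|\nabla F(\bw)\|\le\eps$.

\subsection{SGD-based learning algorithms}

For mean-square $L$-Lipschitz gradients, SPIDER \cite{spider} and PAGE \cite{page} use the recursive estimator of SARAH \cite{sarah} to find an $\eps$-stationary point with $O(n+\sqrt n\,\Delta L\eps^{-2})$ queries. This is optimal \cite{spider,zhougu,page}, even for randomized algorithms and individually smooth losses \cite{peng}. Wu et al.\ \cite{wu} settled the analogous problem for higher-order oracles and Lipschitz derivatives of integer order $p\ge2$, where the factor is $n^{1-1/(2p)}$.

These methods use the smoothness constant. AdaSpider \cite{kavis} and the methods of \cite{jiang,marumo} do not, but they still assume globally Lipschitz gradients. The recent variant of PAGE by Marumo and Takeda \cite{marumo} has the optimal dependence on $\eps$ without tuning. It recovers the optimal dependence on $L$ and $\Delta$ when these are known up to constant factors.

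For $\nu$-H\"older gradients, deterministic methods use $O(\eps^{-1-1/\nu})$ full gradients \cite{yashtini,cgt}, each costing $n$ queries. Lower bounds in one dimension are studied in \cite{zhousuzuki}. We know of no earlier result that determines the finite-sum complexity for any $\nu<1$.

\subsection{ADMM-based learning algorithms}

Stochastic ADMM was first analyzed for convex problems \cite{ouyang} and later combined with variance reduction \cite{zhengkwok}. SPIDER-ADMM \cite{huang} attains $O(n+\sqrt n\eps^{-2})$ queries on nonconvex problems with globally Lipschitz and bounded gradients. PISA \cite{pisa} admits preconditioners that depend on the current mini-batch, such as second-moment matrices. Xiao and Razaviyayn \cite{xiao} tested online penalty adaptation on its second-moment version, but their residual bound covers exact convex ADMM only.

\subsection{Contributions}

We call the new algorithm UPISA, since it is universal in the sense of Nesterov \cite{nesterov}: it adapts to the H\"older exponent. Table \ref{tab} compares it with earlier methods.

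\textit{a) Stationarity without Lipschitz continuity.} Theorem \ref{thm1} needs only continuous gradients and a bounded level set. It drops three conditions of \cite{pisa}: Lipschitz continuity, the large initial penalty, and the upper bound on the preconditioners. It holds for every sequence of mini-batches.

\textit{b) Linear convergence to a stationary point.} For locally Lipschitz gradients and a positive ridge parameter, Theorem \ref{thm2} gives a linear rate from almost every starting point. The limit is stationary, and the multipliers converge on every run, not merely in expectation.

\textit{c) Optimal complexity for H\"older gradients.} Theorems \ref{thm3} and \ref{thm4} give matching upper and lower bounds for all $\nu\ne1/2$. At $\nu=1/2$ they differ by at most $O(\log^2n)$. At $\nu=1$, UPISA attains the known optimal bound with a local constant that it does not need to know.

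Several ingredients come from earlier work. Nested reference points appear in \cite{snvrg}, and binary-tree gradient estimators in private optimization \cite{asi,arora}. Testing random models with exact function values is analyzed in \cite{cs} and applied to whole epochs, with known constants, in \cite{wu}. Generic linear perturbations are a classical tool (see \cite{dil}). The lower bound uses the chain and random rotation method of \cite{carmon} and the separate blocks of \cite{spider,zhougu}. The main new ingredients are a batch allocation that serves all $\nu$ at once, its analysis under arbitrary preconditioning, and a chain function whose H\"older constant does not grow with its length.

\begin{table}[t]
\centering\small
\caption{Queries needed for an $\eps$-stationary point, with $\T=\Delta H^{1/\nu}\eps^{-1-1/\nu}$. The UPISA rows use a bounded number of nodes and the initialization \eqref{tuned}.}\label{tab}
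\renewcommand{\arraystretch}{1.15}
\begin{tabular}{llcl}
\hline
Algorithm & Gradient & Uses $L$ or $H$ & Queries\\\hline
SPIDER, PAGE \cite{spider,page} & Lipschitz & yes & $O(n+\sqrt n\Delta L\eps^{-2})$\\
AdaSpider \cite{kavis} & Lipschitz & no & $\widetilde O(n+\sqrt n\eps^{-2})$\\
SPIDER-ADMM \cite{huang} & Lipschitz, bounded & yes & $O(n+\sqrt n\eps^{-2})$\\
PISA \cite{pisa} & locally Lipschitz & yes & may never reach one\\\hline
UPISA & locally H\"older, $\nu>1/2$ & no & $O(n+n^{1-1/(2\nu)}\T)$, optimal\\
UPISA & locally H\"older, $\nu=1/2$ & no & $O(n+\T\log^2(2n))$\\
UPISA & locally H\"older, $\nu<1/2$ & no & $O(n+\T)$, optimal\\\hline
\end{tabular}
\end{table}

\subsection{Organization and Notation}

Section \ref{sec2} describes the model and the algorithm. Section \ref{sec3} states the results, Section \ref{sec4} treats specific preconditioners, and the appendix contains the remaining proofs. We write $[m]=\{1,\dots,m\}$. Vector norms are Euclidean, matrix norms are spectral, and $\Q\succeq0$ means that $\Q$ is symmetric positive semidefinite. Logarithms are to base $2$.

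\section{Universal Preconditioned Inexact SADMM}\label{sec2}

\subsection{Model description}

The samples $\bx_1,\dots,\bx_n$ are assigned to $m$ nodes by a partition of $[n]$ into nonempty sets $\D_1,\dots,\D_m$. No relation between the nodes' data is assumed. Given a starting point $\bz^0\in\R^d$ and $\mu\ge0$, put $\alpha_i:=|\D_i|/n$ and
\[
f_t(\bw):=f(\bw;\bx_t)+\frac\mu2\|\bw-\bz^0\|^2,\qquad F_i:=\frac1{|\D_i|}\sum_{t\in\D_i}f_t,\qquad F:=\sum_{i=1}^m\alpha_iF_i .
\]
For a mini-batch $\B$ from $\D_i$, possibly with repetitions, $\nabla F_i(\bw;\B)$ is the average of $\nabla f_t(\bw)$ over $t\in\B$. We minimize $F$ in the consensus form
\[
\min\ \sum_{i=1}^m\alpha_iF_i(\bw_i)\quad\text{s.t.}\quad\bw_i=\bw,\ i\in[m].
\]
With multipliers $\bpi_i$, its stationarity conditions are $\bw_i=\bw$, $\bpi_i=-\nabla F_i(\bw)$, and $\nabla F(\bw)=0$. This is the model of \cite{pisa}, where both the starting point and the center of the ridge term are the origin. We set the splitting parameter $\lambda$ of that paper to zero, which does not change the objective.

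\subsection{The limit of PISA}

With a common penalty $\sigma$, gradient estimates $\bg_i^\ell$, and preconditioners $\Q_i^\ell\succeq0$ (which absorb the factors $\rho_i$ of \cite{pisa}), the PISA updates are
\begin{align}
\bw^\ell&=\textstyle\sum_{i=1}^m\alpha_i(\bw_i^{\ell-1}+\bpi_i^{\ell-1}/\sigma),\label{u1}\\
\bw_i^\ell&=\bw^\ell-(\sigma\I+\Q_i^\ell)^{-1}(\bpi_i^{\ell-1}+\bg_i^\ell),\label{u2}\\
\bpi_i^\ell&=\bpi_i^{\ell-1}+\sigma(\bw_i^\ell-\bw^\ell).\label{u3}
\end{align}
PISA starts all variables at zero and takes $\bg_i^\ell$ to be a mini-batch gradient at $\bw^\ell$. It uses $\sigma=\sigma_0\gamma^{1-\ell}$ in \eqref{u1} and $\sigma=\sigma_0\gamma^{-\ell}$ in \eqref{u2}--\eqref{u3}.

\begin{proposition}\label{prop}
Let $n=m=d=1$, $\Q_1^\ell=0$, and $F'(w)=w-a$ with $a\ne0$. For every $\gamma\in(0,1)$ and $\sigma_0\ge2$, all iterates of PISA satisfy
\[
|F'(w^\ell)|\ge|a|\prod_{s\ge1}(1-2\gamma^s/\sigma_0)>0 .
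\]
\end{proposition}
\begin{proof}
By scaling, assume $a=1$. Put $h_\ell=\gamma^\ell/\sigma_0$. For $\ell\ge1$, the updates give $\pi^\ell=1-w^\ell$ and $w^{\ell+1}=w^\ell+h_\ell(2\pi^\ell-\pi^{\ell-1})$. Hence $\pi^{\ell+1}=(1-2h_\ell)\pi^\ell+h_\ell\pi^{\ell-1}$, with $\pi^0=0$ and $\pi^1=1$. By induction, $\pi^{\ell+1}\ge(1-2h_\ell)\pi^\ell>0$. The product is positive since $\sum h_\ell<\infty$.
\end{proof}

The example meets the smoothness assumption of \cite{pisa} and covers every initial penalty allowed there. The hypothesis $\lim_{T\to\infty}(1-\gamma)/(1-\gamma^T)=0$ of \cite[Theorem 3.3]{pisa} holds for no fixed $\gamma<1$. Choosing $\gamma$ according to a horizon does not make the limit stationary either, since the proposition applies to every $\gamma$. So the algorithm itself has to change.

\subsection{The algorithmic design}

UPISA runs \eqref{u1}--\eqref{u3} in epochs. Let $J$ be the least positive integer with $q:=2^J\ge n/m$, so that $n\le mq\le2n$. For $1\le\ell<q$, let $2^{j(\ell)}$ be the largest power of two dividing $\ell$, and put $\ell^-:=\ell-2^{j(\ell)}$. Node $i$ uses the estimator
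\begin{equation}\label{est}
\bg_i^\ell=\bg_i^{\ell^-}+\nabla F_i(\bw^\ell;\B_i^\ell)-\nabla F_i(\bw^{\ell^-};\B_i^\ell),\qquad|\B_i^\ell|=\big\lceil m\alpha_i2^{j(\ell)}a_{j(\ell)}\big\rceil,
\end{equation}
where
\begin{equation}\label{aj}
a_j:=1/\min\{(j+1)^2,\ (J-j)^2,\ J\},\qquad0\le j<J.
\end{equation}
The reason for this allocation is as follows. A block of $2^j$ steps of length $\delta$, estimated with about $2^j$ samples, has variance of order $2^{(2\nu-1)j}\delta^{2\nu}$. Long blocks dominate if $\nu>1/2$, and short blocks dominate if $\nu<1/2$. The weights \eqref{aj} favor both ends and satisfy $\sum_ja_j<5$.

\begin{algorithm}[t]
Choose any $\sigma>0$ and $\theta>0$, and set the anchor $\bz=\bz^0$.

\For{epochs $k=0,1,2,\ldots$}{
Set $\bw^0=\bw_i^0=\bz$ and $\bg_i^0=-\bpi_i^0=\nabla F_i(\bz)$ for $i\in[m]$.

\For{$\ell=1,2,\ldots$}{
Compute $\bw^\ell$ by \eqref{u1} and put $S_\ell=\sigma^2\sum_{s=1}^\ell\|\bw^s-\bw^{s-1}\|^2$.

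If $S_\ell\ge q\theta^2$ or $\ell=q$, set $N=\ell$ and leave the inner loop.

Each node $i$ draws $\B_i^\ell$, computes \eqref{est}, chooses $\Q_i^\ell\succeq0$, and applies \eqref{u2}--\eqref{u3}.
}
Pick $I\in\{0,\dots,N-1\}$ and execute the first case that applies.

\quad\textbf{Success:} if $S_N\ge q\theta^2$ and $F(\bw^N)\le F(\bz)-S_N/(4\sigma)$, set $\bz\leftarrow\bw^N$, $\sigma\leftarrow\sigma/2$.

\quad\textbf{Refinement:} if $\|\nabla F(\bw^I)\|\le4\theta$, report $\bw^I$ and set $\theta\leftarrow\theta/2$.

\quad\textbf{Failure:} otherwise, set $\sigma\leftarrow2\sigma$.
}
\caption{Universal PISA (UPISA).}\label{alg}
\end{algorithm}

We write $\bz^k,\sigma_k,\theta_k$ for the values at the start of epoch $k$ of Algorithm \ref{alg}. An epoch draws at most $\sum_j2^{J-j-1}(m2^ja_j+m)\le7n$ samples, each queried twice, and makes at most three full passes. It therefore costs at most $17n$ queries. Each node stores $O(J)$ vectors besides its preconditioner.

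\section{Convergence of UPISA}\label{sec3}

A \emph{run} is an execution of Algorithm \ref{alg} with any $\sigma_0,\theta_0>0$ and any choice of mini-batches, indices $I$, and matrices $\Q_i^\ell\succeq0$. These choices may be adversarial.

\subsection{Convergence analysis}

\begin{assumption}\label{as1}
Each $f_t$ is continuously differentiable, and $\{\bw:F(\bw)\le F(\bz^0)\}$ is bounded.
\end{assumption}

The level set is bounded whenever $\mu>0$ and the losses are bounded below. A bounded level set is also used in \cite{pisa}. Define
\[
\omega(r):=\max_{t\in[n]}\sup\{\|\nabla f_t(\bu)-\nabla f_t(\bz)\|:F(\bz)\le F(\bz^0),\ \|\bu-\bz\|\le r\}.
\]
By compactness, $\omega(r)\to0$ as $r\to0$. The first lemma limits the growth of the penalty.

\begin{lemma}\label{lem1}
Under Assumption \ref{as1}, an epoch with $G:=\|\nabla F(\bz)\|$ and $48q^2\omega(2qG/\sigma)\le G$ is not a failure.
\end{lemma}

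Recall that $F$ has the Kurdyka--\L ojasiewicz (KL) property at $\bw^*$ if, for some $e>0$,
\[
\varphi'(F(\bw)-F(\bw^*))\|\nabla F(\bw)\|\ge1\quad\text{for all $\bw$ near $\bw^*$ with }0<F(\bw)-F(\bw^*)<e.
\]
Here $\varphi$ is continuous and concave on $[0,e)$, with $\varphi(0)=0$ and $\varphi'>0$ on $(0,e)$.

\begin{theorem}\label{thm1}
Under Assumption \ref{as1}, every run has the following properties.
\begin{itemize}[leftmargin=17pt]
\item[1)] The anchors are bounded, $\{F(\bz^k)\}$ is nonincreasing, and $\nabla F(\bz^k)\to0$.
\item[2)] If $F$ has the KL property at a cluster point of $\{\bz^k\}$, then $\{\bz^k\}$ converges to that point.
\end{itemize}
\end{theorem}

Both results are proved in Appendix \ref{appB}.

\subsection{Complexity analysis}

We first return to locally Lipschitz gradients. List the iterates $(\bw^\ell,\{\bw_i^\ell\},\{\bpi_i^\ell\})$, $0\le\ell<N$, of all epochs consecutively, including unsuccessful epochs. The $T$th entry carries the superscript $(T)$.

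\begin{theorem}\label{thm2}
Let $\mu>0$, and let each $f(\cdot;\bx_t)$ be bounded below with a locally Lipschitz gradient. There is a Lebesgue-null set $\mathcal N\subset\R^d$, depending only on the losses and $\mu$, with the following property. If $\bz^0\notin\mathcal N$, then for every run there are $\bw^\infty$, $C>0$, and $\gamma\in(0,1)$ such that $\nabla F(\bw^\infty)=0$ and, for all $T$ and $i$,
\begin{gather*}
\max\big\{\|\bw^{(T)}-\bw^\infty\|,\ \|\bw_i^{(T)}-\bw^\infty\|,\ \|\bpi_i^{(T)}+\nabla F_i(\bw^\infty)\|\big\}\le C\gamma^T,\\
\max\big\{\|\nabla F(\bw^{(T)})\|^2,\ |F(\bw^{(T)})-F(\bw^\infty)|\big\}\le C\gamma^{2T}.
\end{gather*}
\end{theorem}

The proof is in Appendix \ref{appC}. It uses that $\bz^0$ is the center of the ridge term, so that moving $\bz^0$ perturbs $F$ linearly. The constants $C$ and $\gamma$ depend on the problem and the run. We now give a uniform bound, valid for every starting point.

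\begin{assumption}\label{as2}
Each $f_t$ is continuously differentiable. There are $\Delta,H>0$ and $\nu\in(0,1]$ such that $F(\bz^0)-\inf F\le\Delta$ and
\[
\frac1n\sum_{t=1}^n\|\nabla f_t(\bu)-\nabla f_t(\bw)\|^2\le H^2\|\bu-\bw\|^{2\nu}\qquad\text{for all }\bu,\bw\in\Omega:=\{F\le F(\bz^0)+\Delta\}.
\]
\end{assumption}

The set $\Omega$ need not be bounded or convex. Fix $\kappa\ge0$. In a \emph{random run}, each element of $\B_i^\ell$ is a fresh independent uniform draw from $\D_i$, the index $I$ is a fresh uniform draw, and $0\preceq\Q_i^\ell\preceq\kappa\sigma\I$. The matrix $\Q_i^\ell$ may depend on the past and on the current mini-batches. Put
\[
\Lambda_1:=\sum_{j=0}^{J-1}\frac{2^{(2\nu-1)j}}{a_j},\qquad\Lambda_2:=\sum_{j=0}^{J-1}\frac{2^{(2\nu-2)j}}{a_j},\qquad\Lambda:=\frac{2\Lambda_1}m+12(1+\kappa)^2\Lambda_2 .
\]

\begin{lemma}\label{lem2}
Under Assumption \ref{as2}, suppose that an epoch of a random run starts with
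\begin{equation}\label{good}
\sqrt\Lambda\,H(\theta/\sigma)^\nu\le\theta/8\qquad\text{and}\qquad q\theta^2/\sigma\le\Delta .
\end{equation}
Conditionally on the past, it is a failure with probability at most $1/4$.
\end{lemma}

For $\eps>0$, define
\[
\T:=\frac{\Delta H^{1/\nu}}{\eps^{1+1/\nu}},\qquad
\chi:=\begin{cases}m,&0<\nu<1/2,\\ m+\log^2(2n),&\nu=1/2,\\ m+n^{1-1/(2\nu)},&1/2<\nu<1,\\ m\log(2n)+\sqrt n,&\nu=1.\end{cases}
\]

\begin{theorem}\label{thm3}
Let Assumption \ref{as2} hold, and let $\sigma_0,\theta_0>0$, $\eps\in(0,8\theta_0]$, and $\eta\in(0,1)$. With probability at least $1-\eta$, a random run reports an $\eps$-stationary point within
\begin{equation}\label{main}
C_{\nu,\kappa}\left[\chi\,\T+n\Big(\log\frac{16\theta_0}{\eps}+\Big|\log\frac{q\theta_0^2}{\sigma_0\Delta}\Big|+\log\frac1\eta\Big)\right]
\end{equation}
queries, where $C_{\nu,\kappa}$ depends only on $\nu$ and $\kappa$.
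\end{theorem}

The proofs are in Appendices \ref{appD} and \ref{appE}. The algorithm uses none of $\nu,H,\Delta,\eps$, and poor initial parameters affect only the additive logarithms. If a gap bound $\Delta$ is available, such as $F(\bz^0)$ for nonnegative losses, the choice
\begin{equation}\label{tuned}
\theta_0=\eps/4,\qquad\sigma_0=q\theta_0^2/\Delta
\end{equation}
reduces \eqref{main} to $O(n+\chi\T)$ at fixed confidence.

\subsection{Optimality}

In the next theorem, an algorithm may choose indices, query points, and its output as arbitrary measurable functions of earlier answers and a random seed.

\begin{theorem}\label{thm4}
For each $\nu\in(0,1]$ there is $c_\nu>0$ with the following property. Let $n\ge1$, and let $\Delta,H,\eps>0$ satisfy $\T\ge4\cdot8^{1/\nu}$. Suppose that an algorithm makes at most $Q$ queries and returns an $\eps$-stationary point with probability at least $2/3$ on every problem, of any dimension, that satisfies Assumptions \ref{as1} and \ref{as2} with these parameters. Then
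\[
Q\ge c_\nu\big(n+n^{\max\{0,\,1-1/(2\nu)\}}\,\T\big).
\]
This remains true if the H\"older condition is required on the whole space.
\end{theorem}

The proof is in Appendices \ref{appF} and \ref{appG}. For $\nu\ne1/2$, Theorem \ref{thm3} with \eqref{tuned} matches this bound when $m=O(1)$. It continues to match for $m=O(n^{1-1/(2\nu)})$ if $1/2<\nu<1$, and for $m=O(\sqrt n/\log(2n))$ if $\nu=1$. The lower bound also shows that no algorithm has a linear rate whose constants depend only on $n$, $\Delta$, and a Lipschitz constant.

\section{Precondition Specification}\label{sec4}

The three families of preconditioners in \cite{pisa} fit the analysis after clipping. For second-order information, clip the eigenvalues of a scaled mini-batch Hessian to $[0,\kappa\sigma]$; Hessian evaluations are not counted in \eqref{main}. For a second-moment vector ${\bf m}_i^\ell\ge0$, take
\[
\Q_i^\ell={\rm Diag}\big(\min\{\rho_i({\bf m}_i^\ell)^{1/2},\ \kappa\sigma\}\big),\qquad\rho_i>0,
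\]
with entrywise operations. The Newton--Schulz variant is expressed in \cite{pisa} through a diagonal matrix, whose entries can also be clipped to $[0,\kappa\sigma]$. Theorems \ref{thm1} and \ref{thm2} need only the clipping at zero.

\section{Conclusion}

With a tested penalty and a dyadic gradient estimator, the PISA updates reach stationarity for merely continuous gradients. They converge linearly on almost every ridge-regularized problem with locally Lipschitz gradients, and they attain the optimal query complexity for every H\"older exponent $\nu\ne1/2$. Unlike PISA, UPISA uses function values and up to three full passes per epoch, and we have not tested it numerically. We leave open the $\log^2n$ gap at $\nu=1/2$, and whether the lower bound for $1/2<\nu<1$ persists when each sample gradient must be H\"older with constant $H$.

\appendix
\section{Appendix: Proofs}

\subsection{Useful facts}

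Fix an epoch with anchor $\bz$, and put $G:=\|\nabla F(\bz)\|$ and $\bv^\ell:=\sigma(\bw^\ell-\bw^{\ell+1})$ for $0\le\ell<N$. Then $\bv^0=\nabla F(\bz)$ and $S_\ell=\sum_{s<\ell}\|\bv^s\|^2$.

\begin{itemize}[leftmargin=17pt]
\item For $1\le\ell<N$, let $\br_i^\ell:=\bpi_i^{\ell-1}+\bg_i^\ell$ and $\bP_i^\ell:=\Q_i^\ell(\sigma\I+\Q_i^\ell)^{-1}$. Set $\br_i^0:=0$ and $\bP_i^0:=0$. The updates give
\begin{equation}\label{id}
\sigma(\bw_i^\ell-\bw^\ell)=-(\I-\bP_i^\ell)\br_i^\ell,\qquad\bpi_i^\ell+\bg_i^\ell=\bP_i^\ell\br_i^\ell .
\end{equation}
Hence $\bv^\ell=\sum_i\alpha_i[\bg_i^\ell+(\I-2\bP_i^\ell)\br_i^\ell]$ and $\br_i^\ell=\bP_i^{\ell-1}\br_i^{\ell-1}+\bg_i^\ell-\bg_i^{\ell-1}$. We have $0\preceq\bP_i^\ell\preceq\beta\I$, with $\beta=1$ in any run and $\beta=\kappa/(1+\kappa)$ in a random run. Therefore
\begin{equation}\label{lag}
\Big\|\bv^\ell-\sum_i\alpha_i\bg_i^\ell\Big\|\le\sum_i\alpha_i\|\br_i^\ell\|,\qquad\|\br_i^\ell\|\le\sum_{s=1}^\ell\beta^{\ell-s}\|\bg_i^s-\bg_i^{s-1}\|.
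\end{equation}

\item Suppose that $\ell<N$ and $\|\bw^s-\bz\|\le r$ for all $s\le\ell$. By \eqref{est}, $\bg_i^s-\nabla F_i(\bz)$ is a sum of at most $J\le q$ terms, each of norm at most $2\omega(r)$. So \eqref{lag} gives $\|\br_i^\ell\|\le4q^2\omega(r)$. With \eqref{id}, this yields
\begin{equation}\label{local}
\max\big\{\|\bv^\ell-\nabla F(\bz)\|,\ \|\bpi_i^\ell+\nabla F_i(\bz)\|,\ \sigma\|\bw_i^\ell-\bw^\ell\|\big\}\le6q^2\omega(r).
\end{equation}
In particular, if $G=0$, then no iterate moves and the epoch is not a success.

\item In a success with new anchor $\bz^+$, we have $S_N\ge G^2$ and $\sigma\|\bz^+-\bz\|\le\sqrt{qS_N}$. Thus
\begin{equation}\label{succ}
F(\bz)-F(\bz^+)\ge\frac{S_N}{4\sigma}\ge\max\Big\{\frac{G^2}{4\sigma},\ \frac{G\|\bz^+-\bz\|}{4\sqrt q},\ \frac{\sigma\|\bz^+-\bz\|^2}{4q}\Big\}.
\end{equation}

\item If $G>4\sqrt q\,\theta$, then $N=1$ and $\bw^I=\bz$, so the refinement test is not passed. Hence
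\begin{equation}\label{refine}
G\le4\sqrt q\,\theta\quad\text{in every refinement.}
\end{equation}
\end{itemize}

\subsection{Proofs of Lemma \ref{lem1} and Theorem \ref{thm1}}\label{appB}

\begin{proof}[Proof of Lemma \ref{lem1}]
Let $r=2qG/\sigma$. Induction with \eqref{local} gives $\|\bv^\ell-\nabla F(\bz)\|\le G/8$ and $\|\bw^{\ell+1}-\bz\|\le9qG/(8\sigma)\le r$ for all $\ell<N$. If $\|\bu-\bz\|\le r$, then $\|\nabla F(\bu)-\nabla F(\bz)\|\le G/8$, and so $\|\nabla F(\bu)-\bv^\ell\|\le G/4\le\frac27\|\bv^\ell\|$. Integrating along the steps gives $F(\bw^N)\le F(\bz)-5S_N/(7\sigma)$.

If $S_N\ge q\theta^2$, the epoch is a success. Otherwise $N=q$ and $7G/8<\theta$. Then $\|\nabla F(\bw^I)\|\le9G/8\le4\theta$, and the epoch is a refinement.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
1) The values $F(\bz^k)$ never increase, so the anchors are bounded and the values have a limit $F^\infty$. Put $E_k:=F(\bz^k)-F^\infty$ and $G_k:=\|\nabla F(\bz^k)\|$. By \eqref{succ}, every epoch satisfies
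\begin{equation}\label{angle}
G_k\|\bz^{k+1}-\bz^k\|\le4\sqrt q\,(E_k-E_{k+1}).
\end{equation}
Suppose that $G_k\ge2\eps>0$ infinitely often. Choose $r>0$ with $\omega(r)\le\eps$, and then $k_0$ with $G_{k_0}\ge2\eps$ and $4\sqrt qE_{k_0}\le r\eps$. Induction with \eqref{angle} shows that $\|\bz^k-\bz^{k_0}\|\le r$ and $G_k\ge\eps$ for all $k\ge k_0$.

Each refinement halves $\theta$, so by \eqref{refine} there are finitely many. Since $\eps\le G_k\le\sup_sG_s<\infty$ for $k\ge k_0$, Lemma \ref{lem1} excludes failures once $\sigma_k$ exceeds a fixed threshold. Hence $\{\sigma_k\}$ is bounded. By \eqref{succ}, each success after $k_0$ lowers $F$ by at least a fixed amount, so there are finitely many successes too. All late epochs are then failures, and $\sigma_k\to\infty$. This is a contradiction.

2) Let $\bw^*$ be the cluster point, so that $F(\bw^*)=F^\infty$. Let the KL inequality hold in the ball of radius $r$ about $\bw^*$. If $\bz^k$ is in this ball and $E_k<e$, then \eqref{angle} and concavity give
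\[
\|\bz^{k+1}-\bz^k\|\le4\sqrt q\,(\varphi(E_k)-\varphi(E_{k+1})).
\]
This also holds if $E_k=0$, because the anchor then cannot move. As in \cite{ama}, choose $k_0$ with $E_{k_0}<e$ and $\|\bz^{k_0}-\bw^*\|+4\sqrt q\,\varphi(E_{k_0})<r$. By induction, all later anchors stay in the ball and their path has finite length. Hence $\bz^k\to\bw^*$.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}\label{appC}

\begin{proof}
Assumption \ref{as1} holds, and $\omega(r)\le Lr$ for $r\le1$ and some $L$. We keep the notation $E_k,G_k$.

\textbf{Part 1: the null set.} The map $\Phi(\bw):=\frac1n\sum_t\nabla f(\bw;\bx_t)+\mu\bw$ is locally Lipschitz, and $\nabla F=\Phi-\mu\bz^0$. Let $Z$ be the set where $\Phi$ is not differentiable or has a singular derivative. By Rademacher's theorem, $\Phi$ is differentiable almost everywhere. The area formula \cite[Chapter 3]{eg}, applied on balls, gives
\[
\int_{\R^d}\#\big(Z\cap\Phi^{-1}(\bu)\big)\,d\bu=\int_Z|\det D\Phi|=0 .
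\]
So $\mathcal N:=\Phi(Z)/\mu$ is null. Let $\bz^0\notin\mathcal N$. At each stationary point $\bw^*$, the map $\nabla F$ has an invertible derivative. Hence, for some $c>0$ and all $\bw$ near $\bw^*$,
\[
\|\nabla F(\bw)\|\ge c\|\bw-\bw^*\|,\qquad|F(\bw)-F(\bw^*)|\le\frac L{2c^2}\|\nabla F(\bw)\|^2,
\]
where the second inequality holds when $F(\bw^*)\le F(\bz^0)$. Stationary points are thus isolated, and the compact level set contains finitely many. By Theorem \ref{thm1}, all cluster points of $\{\bz^k\}$ are among them and have value $F^\infty$. Therefore there are $M$ and $k_0$ such that
\begin{equation}\label{pl}
E_k\le MG_k^2\qquad(k\ge k_0).
\end{equation}

\textbf{Part 2: the penalties.} By Lemma \ref{lem1}, no failure occurs if $\sigma_k\ge\max\{2q\sup_sG_s,\,96q^3L\}$. In a success with $k\ge k_0$, we have $G_k>0$, so \eqref{succ} and \eqref{pl} give $\sigma_k\ge1/(4M)$. Hence $0<\underline\sigma\le\sigma_k\le\overline\sigma<\infty$ for all $k$.

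\textbf{Part 3: the anchors.} Suppose that epochs $k_0,\dots,k-1$ contain $s$ successes and $r$ refinements. They contain at most $s+\log(\overline\sigma/\underline\sigma)$ failures, so $\max\{s,r\}\ge k/3-O(1)$. Put $\gamma_0:=\max\{1/2,\,1-1/(4M\overline\sigma)\}$. By \eqref{succ} and \eqref{pl}, $E_k\le\gamma_0^sE_{k_0}$. If $r\ge1$, then \eqref{refine} and \eqref{pl} at the last refinement give $E_k\le16Mq\theta_0^24^{1-r}$. Together these yield $E_k=O(\gamma_0^{k/3})$.

The last term in \eqref{succ} now gives $\|\bz^{k+1}-\bz^k\|=O(\gamma_0^{k/6})$. So $\bz^k$ converges to a stationary point $\bw^\infty$, and both $\|\bz^k-\bw^\infty\|$ and $G_k$ are $O(\gamma_0^{k/6})$.

\textbf{Part 4: the inner iterates.} In epoch $k$, let $r_\ell:=\max_{s\le\ell}\|\bw^s-\bz^k\|$. While $r_\ell\le1$, \eqref{local} gives $r_{\ell+1}\le r_\ell+(G_k+6q^2Lr_\ell)/\underline\sigma$. Since $r_0=0$ and $N\le q$, we get $r_N=O(G_k)$ for large $k$. By \eqref{local} again, $\bw_i^\ell-\bw^\ell$ and $\bpi_i^\ell+\nabla F_i(\bz^k)$ are $O(G_k)$.

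Entry $T$ belongs to an epoch $k\ge T/q-1$, so the first estimate holds with $\gamma=\gamma_0^{1/(6q)}$. The second follows from $\nabla F(\bw^\infty)=0$ and local Lipschitz continuity.
\end{proof}

\subsection{Proof of Lemma \ref{lem2}}\label{appD}

\begin{proof}
Condition on the history before the epoch. Put $\delta:=\theta/\sigma$ and $V:=qH^2\delta^{2\nu}$. Let $\bar N$ be the first $\ell\ge1$ such that $\ell=N$ or $\bw^\ell\notin\Omega$. The event $\{\ell<\bar N\}$ is decided before the batches $\B_i^\ell$ are drawn. The stopping rule gives
\begin{equation}\label{energy}
\sum_{1\le s<\bar N}\|\bw^s-\bw^{s-1}\|^2\le q\delta^2 .
\end{equation}

\textbf{Part 1: the estimator.} For $1\le\ell<\bar N$, let
\[
\bxi_i^\ell:=\bg_i^\ell-\bg_i^{\ell^-}-\nabla F_i(\bw^\ell)+\nabla F_i(\bw^{\ell^-}),
\]
and let $\bxi_i^\ell:=0$ for $\bar N\le\ell<q$. Given the past, these vectors have mean zero and are independent across $i$. They are therefore pairwise orthogonal in $L^2$. By \eqref{est} and Assumption \ref{as2}, $X_\ell:=\sum_i\alpha_i^2\|\bxi_i^\ell\|^2$ satisfies
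\[
\E X_\ell\le\frac{H^2}{m2^{j(\ell)}a_{j(\ell)}}\,\E\big[\mathbf 1_{\{\ell<\bar N\}}\|\bw^\ell-\bw^{\ell^-}\|^{2\nu}\big].
\]
For fixed $j$, the intervals $(\ell^-,\ell]$ with $j(\ell)=j$ are disjoint, have length $2^j$, and number at most $q/2^j$. The Cauchy--Schwarz and H\"older inequalities, together with \eqref{energy}, give
\[
\sum_{\ell<\bar N,\ j(\ell)=j}\|\bw^\ell-\bw^{\ell^-}\|^{2\nu}\le(q/2^j)^{1-\nu}(2^jq\delta^2)^\nu=q\,2^{(2\nu-1)j}\delta^{2\nu}.
\]
Consequently,
\begin{equation}\label{level}
\sum_{j(\ell)=j}\E X_\ell\le\frac{V2^{(2\nu-2)j}}{ma_j}.
\end{equation}
Define $\be_i^0:=0$ and $\be_i^s:=\be_i^{s^-}+\bxi_i^s$ for $1\le s<q$. Then $\be_i^s=\bg_i^s-\nabla F_i(\bw^s)$ for $s<\bar N$. The vector $\bxi_i^\ell$ is a summand of $\be_i^s$ exactly when $\ell\le s<\ell+2^{j(\ell)}$. So it occurs in $2^{j(\ell)}$ of the vectors $\be_i^s$, and in at most two of the differences $\be_i^s-\be_i^{s-1}$. Orthogonality and \eqref{level} yield
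\begin{equation}\label{tree}
\E\sum_{s<q}\Big\|\sum_i\alpha_i\be_i^s\Big\|^2\le\frac{V\Lambda_1}m,\qquad\E\sum_{1\le s<q}\sum_i\alpha_i^2\|\be_i^s-\be_i^{s-1}\|^2\le\frac{2V\Lambda_2}m .
\end{equation}

\textbf{Part 2: the preconditioners.} For $1\le s<\bar N$, the quantity $Y_s:=\sum_i\alpha_i\|\bg_i^s-\bg_i^{s-1}\|$ satisfies
\[
Y_s^2\le2H^2\|\bw^s-\bw^{s-1}\|^{2\nu}+2m\sum_i\alpha_i^2\|\be_i^s-\be_i^{s-1}\|^2 .
\]
By \eqref{energy}, \eqref{tree}, and $\Lambda_2\ge1$, we have $\E\sum_sY_s^2\le2V+4V\Lambda_2\le6V\Lambda_2$. Applying Young's convolution inequality to \eqref{lag} gives, on every sample path,
\[
\sum_{\ell<\bar N}\Big\|\bv^\ell-\sum_i\alpha_i\bg_i^\ell\Big\|^2\le(1+\kappa)^2\sum_{1\le s<\bar N}Y_s^2 .
\]
Thus $\mathcal E:=\sum_{\ell<\bar N}\|\bv^\ell-\nabla F(\bw^\ell)\|^2$ satisfies $\E\mathcal E\le V\Lambda\le q\theta^2/64$, by \eqref{good}. By Markov's inequality, $\mathcal E\le q\theta^2/8$ with probability at least $7/8$. We work on this event.

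\textbf{Part 3: descent.} Since $\Lambda\ge12$, \eqref{good} gives $H\delta^\nu\le\theta/16$. Hence, for every vector $\bv$,
\[
\|\bv\|\,H(\|\bv\|/\sigma)^\nu\le\|\bv\|\max\{\theta,\|\bv\|\}/16\le(\theta^2+\|\bv\|^2)/16 .
\]
Let $\ell<\bar N$ and $u\in[0,1]$, and suppose that the segment from $\bw^\ell$ to $\bw^\ell-u\bv^\ell/\sigma$ lies in $\Omega$. Integrate $\nabla F$ along it and use $-2\langle\nabla F(\bw^\ell),\bv^\ell\rangle\le\|\bv^\ell-\nabla F(\bw^\ell)\|^2-\|\bv^\ell\|^2$. This gives
\begin{equation}\label{desc}
F(\bw^\ell-u\bv^\ell/\sigma)-F(\bw^\ell)\le\frac u{16\sigma}\big(-7\|\bv^\ell\|^2+8\|\bv^\ell-\nabla F(\bw^\ell)\|^2+\theta^2\big).
\end{equation}
Follow the polygon $\bw^0,\dots,\bw^{\bar N}$. As long as it stays in $\Omega$, summing \eqref{desc} bounds $F$ along it by
\[
F(\bz)+q\theta^2/(8\sigma)\le F(\bz^0)+\Delta/8 .
\]
By continuity, the polygon never leaves $\Omega$. Thus $\bar N=N$ and $F(\bw^N)-F(\bz)\le(2q\theta^2-7S_N)/(16\sigma)$.

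If $S_N\ge q\theta^2$, the epoch is a success. Otherwise $N=q$ and
\[
\sum_{\ell<q}\|\nabla F(\bw^\ell)\|^2\le(\sqrt{S_N}+\sqrt{\mathcal E})^2\le2q\theta^2 .
\]
Then $\|\nabla F(\bw^I)\|>4\theta$ has probability at most $1/8$. The total failure probability is at most $1/4$.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}\label{appE}

\begin{proof}
Let $K$ be the number of epochs up to and including the first refinement with $4\theta_k\le\eps$. That epoch reports an $\eps$-stationary point. We have $\theta_k\ge\eps/8$ for $k<K$, and $\theta_k\ge\eps/16$ for $k\le K$. Define
\[
D_k:=\frac{q\theta_k^2}{\sigma_k},\qquad D^*:=\min\Big\{\Delta,\ \frac{q\eps}8\Big(\frac\eps{64H\sqrt\Lambda}\Big)^{1/\nu}\Big\},\qquad x_k:=\log\frac{2D_k}{D^*}.
\]
If $k<K$ and $x_k\le1$, then \eqref{good} holds, because $D_k\le D^*$ and $\theta_k/\sigma_k\le8D^*/(q\eps)$. For $k\le K$, consider the nonnegative potential
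\[
\Psi_k:=|x_k|+\frac{32(F(\bz^k)-\inf F)}{D^*}+3\log\frac{16\theta_k}\eps .
\]
The three outcomes affect it as follows.
\begin{itemize}[leftmargin=17pt]
\item A refinement lowers $x_k$ by $2$ and the last term by $3$. So $\Psi$ drops by at least $1$.
\item A success raises $x_k$ by $1$. If $x_k\le-1$, then $|x_k|$ drops by $1$. Otherwise $F$ drops by at least $D_k/4\ge D^*/16$. In both cases $\Psi$ drops by at least $1$.
\item A failure lowers $x_k$ by $1$. If $x_k>1$, then $\Psi$ drops by $1$. Otherwise $\Psi$ rises by at most $1$, and we call the epoch bad.
\end{itemize}
Let $Z_k$ count the bad epochs among the first $\min\{k,K\}$. Lemma \ref{lem2} gives $\E3^{Z_k}\le(3/2)^k$. If $K\ge k$, then $0\le\Psi_k\le\Psi_0-k+2Z_k$. By Markov's inequality,
\[
\mathbb P(K\ge k)\le3^{\Psi_0/2}(\sqrt3/2)^k .
\]
Hence $K\le4\Psi_0+7\log(1/\eta)$ with probability at least $1-\eta$.

We have $|x_0|\le1+|\log(D_0/\Delta)|+\Delta/D^*$. Since $n/q\le m$, we also have $n\Delta/D^*\le n+C_\nu m\Lambda^{1/(2\nu)}\T$. An epoch costs at most $17n$ queries, so it remains to show that $m\Lambda^{1/(2\nu)}=O(\chi)$. By \eqref{aj},
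\[
\Lambda_1=\begin{cases}O(1),&\nu<1/2,\\O(J^2),&\nu=1/2,\\O(q^{2\nu-1}),&\nu>1/2,\end{cases}\qquad\Lambda_2=\begin{cases}O(1),&\nu<1,\\O(J^2),&\nu=1,\end{cases}
\]
with constants depending only on $\nu$. For $\Lambda_1$, the three cases use $1/a_j\le(j+1)^2$, $1/a_j\le J$, and $1/a_j\le(J-j)^2$, respectively. Finally, $J\le\log(2n)$, and for $\nu>1/2$,
\[
m(q^{2\nu-1}/m)^{1/(2\nu)}=(mq)^{1-1/(2\nu)}\le(2n)^{1-1/(2\nu)} .\qedhere
\]
\end{proof}

\subsection{A key lemma for the lower bound}\label{appF}

For the chain of \cite{carmon} with $T$ links, the gradient can change by order $\sqrt T$ over a distance of order $\sqrt T$. Its H\"older constant therefore grows with $T$ when $\nu<1$. We avoid this by adding a clock variable $\tau$ and stretching the $j$th coordinate according to $|\tau-j|$. From here on, $c$ and $C$ denote positive constants that depend only on $\nu$.

\begin{lemma}\label{chain}
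For every integer $T\ge1$ there is a $C^1$ function $h(\tau,\bx)$ on $\R\times\R^T$, with bounded gradient, such that:
\begin{itemize}[leftmargin=17pt]
\item[1)] $h(0)\le2$, $h\ge-T$, $\langle\nabla_\bx h,\bx\rangle\ge-CT$, and $\inf_\bx h(\tau,\bx)\to\infty$ as $|\tau|\to\infty$;
\item[2)] if $s\in[T]$ and $|x_j|<c$ for all $j\ge s$, then $h(\tau,\bx)=h(\tau,x_1,\dots,x_s,0,\dots,0)$;
\item[3)] $\nabla h$ is $\nu$-H\"older on the whole space, with constant $C$;
\item[4)] if $|x_T|<c$, then $\|\nabla h(\tau,\bx)\|\ge c$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix three smooth nondecreasing functions on $\R$ as follows.
\begin{itemize}[leftmargin=17pt]
\item $\phi'>0$ exactly on $(-1,1)$, with $\phi(-1)=-1/4$, $\phi(0)=0$, and $\phi(1)=1$.
\item $\psi'>0$ exactly on $(1/2,2)$, with $\psi(1/2)=0$ and $\psi(2)=1$.
\item $\zeta=0$ on $(-\infty,0]$, $\zeta=1$ on $[2,\infty)$, and $\sum_{j\in\mathbb Z}\zeta'(\cdot-j)=1$. For example, let $\zeta'$ be the convolution of $\mathbf 1_{[0,1]}$ with a smooth density supported in $[0,1]$.
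\end{itemize}
Put $A(y,y'):=\psi(\phi(y)+\phi(y'))$ and
\[
p:=\frac{1-\nu}{2(1+\nu)}\in\Big[0,\frac12\Big),\qquad\rho_j:=\sqrt{1+(\tau-j)^2},\qquad y_j:=\rho_j^{-p}x_j\ \ (j\in[T]),\qquad y_0:=1 .
\]
The links are $A_j:=A(y_{j-1},y_j)$ for $j\in[T]$, together with $A_j:=1$ for $j\le0$ and $A_j:=0$ for $j>T$. Define $h(\tau,\bx):=\tilde h(\tau,\by)+P(\bx)$, where
\begin{align*}
\tilde h(\tau,\by)&:=\sum_{j\le0}(1-\zeta(\tau-j))+\sum_{j\ge1}\zeta(\tau-j)-2\sum_{j=1}^T\zeta(\tau-j)A_j,\\
P(\bx)&:=\Big(1+\sum_{j=1}^T\min\{x_j+1/4,0\}^2\Big)^{1/2}-1 .
\end{align*}
The infinite sums are locally finite.

1) The statements about values follow from $0\le A_j\le1$ and $P\ge0$. The derivative $\partial_{y_j}\tilde h$ is bounded and vanishes for $|y_j|\ge1$. Since $\langle\nabla P,\bx\rangle\ge0$, we get $\langle\nabla_\bx h,\bx\rangle\ge\sum_jy_j\partial_{y_j}\tilde h\ge-CT$.

2) Take $c\le1/4$ with $\phi(c)\le1/4$. Since $|y_j|\le|x_j|$, the links $A_j$ with $j>s$ vanish at both points. The value of $P$ is also the same at both points.

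3) The first two sums in $\tilde h$, and $P$, have gradients bounded by $C$ and Lipschitz with constant $C$. These gradients are therefore $\nu$-H\"older. It remains to treat $\sum_{j=1}^Th_j$, where $h_j:=\zeta(\tau-j)A_j$ depends only on $\tau,x_{j-1},x_j$.

We have $\partial y_j/\partial x_j=\rho_j^{-p}$ and $\partial y_j/\partial\tau=-py_j\rho_j'/\rho_j$. Also $|\rho_j'|\le1$, $|\rho_j''|\le1/\rho_j$, and $1/2\le\rho_{j-1}/\rho_j\le2$. Since $\phi'$ and $\zeta'$ have compact support, the chain rule gives
\begin{equation}\label{der}
|\partial_\tau^a\partial_\bx^bh_j|\le C\rho_j^{-a-pb}\qquad(a+b\le2),
\end{equation}
where $\partial_\bx^b$ is any partial derivative of order $b$ in $\bx$. This has two consequences for $M\ge1$.

First, a sum of at most $3M$ of the $h_j$ has gradient norm at most $C(\log(2M)+M^{1/2-p})\le CM^{1/2-p}$.

Second, consider a sum of functions $h_j$ at a point where each has $\rho_j\ge M/2$. The $\bx\bx$ block of its Hessian is tridiagonal with entries $O(M^{-2p})$. The $\tau\bx$ block has norm $O(M^{-1/2-p})$, and the $\tau\tau$ entry is $O(M^{-1})$. As $p<1/2$, the Hessian has norm at most $CM^{-2p}$.

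Now take two points at distance $r$. If $r\le1$, the second fact with $M=1$ bounds the gradient difference by $Cr\le Cr^\nu$. If $r>1$, let $M=2r^{1+\nu}$ and split the indices according to whether $|\tau-j|\le M$ at the first point. At most $3M$ indices satisfy this. The others have $\rho_j\ge M/2$ on the whole segment between the points. The gradient difference is thus at most $C(M^{1/2-p}+rM^{-2p})\le Cr^\nu$, because $(1+\nu)(1/2-p)=\nu$ and $2p(1+\nu)=1-\nu$.

4) Call a pair $(y,y')$ \emph{off} if $A<1/8$ and $\phi(y),\phi(y')<7/8$. Call it \emph{on} if $A>7/8$ and $\phi(y),\phi(y')>7/8$. On $[-1/2,1]^2$, the gradient $\nabla A$ vanishes only at $(1,1)$, which is on, and where $\phi(y)+\phi(y')\le1/2$, which is off. Replacing an argument larger than $1$ by $1$ changes neither $\phi$, $A$, nor $\nabla A$. By compactness, there is $c_0>0$ such that
\begin{equation}\label{onoff}
y,y'\ge-1/2\ \text{ and }\ \|\nabla A(y,y')\|\le c_0\quad\Longrightarrow\quad(y,y')\text{ is on or off.}
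\end{equation}
We regard the links $j\le0$ as on and the links $j>T$ as off.

Suppose that $\|\nabla h\|<c$, with $c$ small. Each of $P,-h_1,\dots,-h_T$ is nonincreasing in every $x_j$, so their $\bx$-derivatives cannot cancel. In particular $\|\nabla P\|<c$, which forces $x_j\ge-1/2$, and hence $y_j\ge-1/2$, for all $j$. Likewise $|\partial_{y_j}\tilde h|\le\rho_j^p|\partial_{x_j}h|$. Since $\partial_{y_j}\tilde h=0$ for $|y_j|\ge1$,
\[
|\partial_\tau h-\partial_\tau\tilde h|\le\sum_j\rho_j^{p-1}|\partial_{x_j}h|\le C\|\nabla h\| .
\]
Here $\partial_\tau\tilde h$ is taken at fixed $\by$, and the last step uses Cauchy--Schwarz and $p<1/2$. For small $c$, it follows that
\begin{equation}\label{clock}
|\partial_\tau\tilde h|=\Big|\sum_{j\in\mathbb Z}\zeta'(\tau-j)(1-2A_j)\Big|\le\frac12 .
\end{equation}
The weights $\zeta'(\tau-j)$ sum to one and are supported on at most two consecutive indices. Call $j$ \emph{heavy} if its weight is at least $1/8$.

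For a heavy $j\in[T]$, the value $\zeta(\tau-j)$ is bounded below by a positive absolute constant, and $\rho_{j-1}^{-p},\rho_j^{-p}\ge1/2$. As there is no cancellation, $\|\nabla A(y_{j-1},y_j)\|\le C\|\nabla h\|\le c_0$. For $j=1$ we use here that $\phi'(y_0)=0$. By \eqref{onoff}, every heavy link is on or off.

If all heavy links had the same status, the sum in \eqref{clock} would have absolute value at least $\frac78\cdot\frac34-\frac18>\frac12$. So two consecutive links $j,j+1$ have different statuses. Two consecutive links in $[T]$ share a variable and cannot differ. Link $1$ cannot be off, since $\phi(y_0)=1$. The only possibility is that $j=T$ and link $T$ is on. Then $\phi(y_T)>7/8$, so $x_T\ge y_T>c$.
\end{proof}

\subsection{Proof of Theorem \ref{thm4}}\label{appG}

\begin{proof}
All instances have $\mu=0$ and $\bz^0=0$.

\textbf{Part 1: $Q\ge n/8$.} Let $d=1$ and $r=(8\eps/H)^{1/\nu}$. Choose $t^*\in[n]$ and $s\in\{\pm1\}$ uniformly and independently, and put
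\[
f_t(w)=4\eps\sqrt{r^2+w^2}+2n\eps sw\,\mathbf 1_{\{t=t^*\}} .
\]
Each $f_t'$ is $\nu$-H\"older with constant $H$. The average $F$ is nonnegative and coercive, and $F(0)=4\eps r\le\Delta$. An $\eps$-stationary point must satisfy $sw<0$. With at most $n/8$ queries, $t^*$ is queried with probability at most $1/8$, and otherwise the output is independent of $s$. The success probability is then at most $5/8<2/3$.

\textbf{Part 2: hiding the chain.} Take $h$ and $c\le1$ from Lemma \ref{chain}, and let $B:=1+\sup\|\nabla h\|$. Fix smooth functions $\vartheta,\Upsilon$ on $[0,\infty)$ with derivatives in $[0,1]$. Let $\vartheta(u)=u$ on $[0,2]$, with $\vartheta$ constant on $[3,\infty)$. Let $\Upsilon=0$ on $[0,1]$, with $\Upsilon'=1$ on $[2,\infty)$. For $R>0$ and a matrix $\U=(\bu_1,\dots,\bu_T)\in\R^{d'\times T}$, define
\[
\mathcal R(\bxi):=R\,\vartheta\Big(\frac{\|\bxi\|}R\Big)\frac{\bxi}{\|\bxi\|},\qquad g_\U(\tau,\bxi):=h(\tau,\U^\top\mathcal R(\bxi))+BR\,\Upsilon\Big(\frac{\|\bxi\|}R\Big),
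\]
with $\mathcal R(0)=0$. Then $\|\mathcal R\|\le3R$, $\|D\mathcal R\|\le1$, and $D\mathcal R$ is $(C/R)$-Lipschitz in every dimension.

Let $\U$ have orthonormal columns. Then $g_\U$ is coercive and $g_\U(0)-\inf g_\U\le3T$. Over a distance $u$, its gradient changes by at most
\[
Cu^\nu+CB\min\{1,u/R\}\le C(1+BR^{-\nu})u^\nu .
\]
We also need a lower bound on the gradient. For $\|\bxi\|\le R$, we have $\|\nabla g_\U\|=\|\nabla h\|$. For $\|\bxi\|\ge2R$, the radial term gives $\|\nabla g_\U\|\ge1$. In between, $\nabla_\bxi g_\U=\U\nabla_\bx h+B\Upsilon'\bxi/\|\bxi\|$, so Lemma \ref{chain}(1) gives $\|\nabla g_\U\|^2\ge\|\nabla h\|^2-CBT/R$.

Fix $R$ large, depending only on $T$ and $\nu$. Then $\nabla g_\U$ is $\nu$-H\"older with a constant $C_1$, and
\begin{equation}\label{large}
|\langle\bu_T,\mathcal R(\bxi)\rangle|<c\quad\Longrightarrow\quad\|\nabla g_\U(\tau,\bxi)\|\ge c_1:=c/2 .
\end{equation}
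Both $C_1$ and $c_1$ depend only on $\nu$.

\textbf{Part 3: the finite sum.} Put
\[
a:=\frac{2\sqrt n\,\eps}{c_1},\qquad r:=\frac1{\sqrt n}\Big(\frac{C_1a}H\Big)^{1/\nu},\qquad T:=\Big\lfloor\frac\Delta{3ar}\Big\rfloor=\big\lfloor c_2n^{-1/(2\nu)}\T\big\rfloor,
\]
where $c_2>0$ depends only on $\nu$. We claim that $Q\ge n(T-1)/2$, and may assume $T\ge2$.

Split $\bw$ into blocks $\bw_{[1]},\dots,\bw_{[n]}\in\R^{1+d'}$. Draw independent uniformly distributed matrices $\U_1,\dots,\U_n$ with orthonormal columns, and set
\[
f_t(\bw):=ar\,g_{\U_t}(\bw_{[t]}/r).
\]
The average $F$ is coercive, with initial gap at most $3Tar\le\Delta$. By concavity,
\[
\frac1n\sum_t\|\nabla f_t(\bw)-\nabla f_t(\bw')\|^2\le\frac{C_1^2a^2}{r^{2\nu}}\Big(\frac{\|\bw-\bw'\|^2}n\Big)^\nu=H^2\|\bw-\bw'\|^{2\nu}.
\]
So both assumptions hold, with the H\"older condition valid everywhere.

\textbf{Part 4: each query reveals one direction.} Count the output as a final query to every $f_t$. Fix $t$, and condition on the random seed and on all matrices other than $\U_t=(\bu_1,\dots,\bu_T)$. Simulate the algorithm, answering its $s$th query to $f_t$, for $s\le T$, with $\U_t$ replaced by $(\bu_1,\dots,\bu_s,0,\dots,0)$.

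Write $(\tau^s,\bxi^s)$ for $\bw_{[t]}/r$ at this query, if it occurs. It depends only on $\bu_1,\dots,\bu_{s-1}$. Given these columns, each $\bu_j$ with $j\ge s$ is uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality,
\[
\mathbb P\big(|\langle\bu_j,\mathcal R(\bxi^s)\rangle|\ge c\big)\le\frac{9R^2}{c^2(d'-T)}\qquad(s\le j\le T).
\]
Suppose that none of these events occurs. The condition in Lemma \ref{chain}(2) is open, so the simulated values and gradients are the true ones. By induction, the simulation agrees with the true execution through the first $T$ queries to $f_t$.

Take $d'$ large and apply a union bound over $t,s,j$. With probability at least $3/4$, the premise of \eqref{large} holds at each of the first $T$ queries to every $f_t$.

If $Q<n(T-1)/2$, then at least $n/2$ components receive at most $T-1$ queries before the output $\widehat\bw$. On the event above,
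\[
\|\nabla F(\widehat\bw)\|\ge\frac{ac_1}n\sqrt{\frac n2}=\sqrt2\,\eps .
\]
So on some fixed instance the algorithm succeeds with probability at most $1/4$, a contradiction. This proves the claim, and hence $Q\ge\frac12c_2n^{1-1/(2\nu)}\T-n$.

Finally, take the instance constructed for one component and repeat that component $n$ times. The same argument gives $Q\ge\frac12c_2\T-1$. Combining these two inequalities with $Q\ge n/8$ proves the theorem.
\end{proof}

\end{document}
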